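\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\jn}[1]{[\![#1]\!]}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Sharp Thresholds for Jackknife Empirical Likelihood Inference on Gini Correlations under Strong Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sang, Dang and Zhao proposed jackknife empirical likelihood (JEL) for a Gini correlation $\gamma$ and for the difference $\Delta$ of the two Gini correlations, assuming a fixed distribution with two moments. We determine how close to perfect dependence these methods can be taken. The model is $X=S+\e W$, $Y=S-\e W$, where $\e\to0$ as the sample size $n$ grows and $(S,W)$ has a fixed density with $k\ge2$ moments that satisfies a weighted smoothness condition. The plug-in estimate in the statistic for $\Delta$ is recomputed in every jackknife sample. Wilks' theorem for $\Delta$ holds for all such densities exactly when $1-\gamma\gg n^{-2/3}$ if $k\ge6$, and exactly when $1-\gamma\gtrsim n^{-(1/2-1/k)}$ if $k<6$. For $\gamma$ the conditions are $1-\gamma\gg n^{-2}$ if $k\ge4$ and $1-\gamma\gtrsim n^{-(1-2/k)}$ if $k<4$. The critical exponents therefore jump at six and at four moments. Between the threshold for few moments and the threshold for many, the failure is complete. For a Baire generic exchangeable law, the equality test rejects with probability tending to one along a subsequence. Moreover, every interval estimator that matches the rate of JEL on compactly supported laws has, for a generic law, coverage tending to zero along a subsequence.

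\vskip.2cm
\noindent{\bf Keywords:} Gini correlation; Jackknife empirical likelihood; Strong dependence; Wilks' theorem; Lower bound
\end{abstract}

\section{Introduction}

Gini correlations, introduced by Schechtman and Yitzhaki (\cite{SY87}), are often applied to variables that are both heavy tailed and strongly dependent. Examples are an income and one of its components (\cite{SY87}), or the returns on an asset and on a portfolio containing it (\cite{SYA07}). This paper studies how these two features together limit inference.

For integrable $X$ and $Y$ with continuous distribution functions $F$ and $G$, the two Gini correlations and their difference are
\[
\gamma_1=\frac{\cov(X,G(Y))}{\cov(X,F(X))},\qquad
\gamma_2=\frac{\cov(Y,F(X))}{\cov(Y,G(Y))},\qquad \Delta=\gamma_1-\gamma_2 .
\]
The hypothesis $H_0:\Delta=0$ holds for exchangeable pairs, and it enters the comparison of mean--variance and mean--Gini portfolios (\cite{SYA07}).

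The jackknife empirical likelihood (JEL) of Jing {\em et al.} (\cite{JYZ09}) applies Owen's empirical likelihood (\cite{Owen01}) to jackknife pseudo-values. Li {\em et al.} (\cite{LXZ16}) extended it to $U$-type estimating equations. Sang, Dang and Zhao (\cite{SDZ}) developed it for $\gamma_1$ and $\Delta$ under second moment assumptions. Their limit theory concerns a fixed distribution, as does the related work on Gini correlations in \cite{Xu10} and \cite{VSD20}. Their simulations suggest that the strength of dependence matters. For normal samples of size 200, the nominal $90\%$ interval for $\Delta$ has coverage $0.905$ at correlation $0.1$, but $0.962$ at correlation $0.9$. The interval for $\gamma_1$ shows no such effect.

We let the dependence increase with the sample size $n$, in a model that contains the normal and $t$ designs of \cite{SDZ}. For each number $k\ge2$ of moments, we find the necessary and sufficient condition for Wilks' theorem to hold at every member of a class $\cP_k$ of smooth densities. The conditions are listed in Table \ref{tab:main}. The statistic for $\Delta$ needs a small correction, described in Remark \ref{rem:plug}.

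\begin{table}[ht]
\centering
\caption{Necessary and sufficient conditions for Wilks' theorem on $\cP_k$ in model (\ref{model}). Here $x_n\gtrsim y_n$ means $\liminf x_n/y_n>0$, and $x_n\gg y_n$ means $x_n/y_n\to\infty$.}
\label{tab:main}
\smallskip
\begin{tabular}{c|ll|ll}
\hline\hline
Parameter&\multicolumn{2}{c|}{Few moments}&\multicolumn{2}{c}{Many moments}\\ \hline
$\gamma_1$&$2\le k<4$:&$1-\gamma_1\gtrsim n^{-(1-2/k)}$&$k\ge4$:&$1-\gamma_1\gg n^{-2}$\\
$\Delta$&$2\le k<6$:&$1-\gamma_1\gtrsim n^{-(1/2-1/k)}$&$k\ge6$:&$1-\gamma_1\gg n^{-2/3}$\\
\hline\hline
\end{tabular}
\end{table}

The critical exponent jumps from $1/2$ to $2$ at four moments for $\gamma_1$, and from $1/3$ to $2/3$ at six moments for $\Delta$. With two moments it is zero. Thus the assumptions of \cite{SDZ} do not allow the correlation to approach one at any rate, however slow. We also show that the thresholds for few moments bind every interval estimator that is as accurate as JEL on compactly supported laws.

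The closest earlier work concerns kernel estimators with a small bandwidth. Cattaneo {\em et al.} (\cite{CCJ14}, \cite{CFJM}) showed that the degenerate part of such a $U$-statistic can matter to first order, and that the jackknife counts its variance twice, as in Efron and Stein (\cite{ES81}). Matsushita and Otsu (\cite{MO21}) showed that JEL then loses its chi-square limit, and they proposed a correction. This is the mechanism behind the right half of Table \ref{tab:main}. What we add there is that strong dependence supplies a bandwidth to a statistic with no tuning parameter. The left half, the jumps and the lower bound have a different source, namely the nonlinear way in which one outlier acts on a Gini correlation near one. They occur with finite variance, unlike the heavy-tailed problem for empirical likelihood studied by Peng (\cite{Peng04}), and we know of no earlier result of this kind. Our proofs use the contamination idea of Bahadur and Savage (\cite{BS56}) and a category argument in the spirit of Freedman (\cite{Fr65}).

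Section 2 introduces the model and treats a single Gini correlation. Section 3 treats the equality test and compares the theory with the simulations of \cite{SDZ}. The lower bound is given in Section 4, and Section 5 concludes. The proofs are collected in the Appendix.

\section{JEL for a Gini correlation under strong dependence}

We observe $n$ independent copies of
\begin{equation}\label{model}
X=S+\e W,\qquad Y=S-\e W,\qquad 0<\e=\e_n\to0,
\end{equation}
where the law $P$ of $Z=(S,W)$ does not depend on $n$. Suppose that $P$ has a density $p$ such that, for almost every $w$, the functions $p(\cdot,w)$ and $\partial_sp(\cdot,w)$ are continuous and vanish at infinity. Put $\bar p(w)=\sup_s\{|p(s,w)|+|\partial_sp(s,w)|\}$. For real $k\ge2$, let $\cP_k$ consist of the laws for which
\[
N_k(p)=\iint(1+|s|^k+|w|^k)|p(s,w)|\,ds\,dw+\int(1+|w|^k)\bar p(w)\,dw<\infty .
\]
Let $\cE_k\subset\cP_k$ consist of the laws with $p(s,-w)=p(s,w)$. For these, $(X,Y)$ is exchangeable and $\Delta=0$.

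The standard normal law belongs to every $\cE_k$, and the spherical $t(\nu)$ law belongs to $\cE_k$ for $k<\nu$. In both cases $(X,Y)$ is elliptical, with $\gamma_1=\gamma_2=\rho=(1-\e^2)/(1+\e^2)$. For every $P\in\cP_2$, Lemma \ref{kernel} gives
\[
1-\gamma_1\sim1-\gamma_2\sim c_P\,\e^2,\qquad c_P>0 .
\]
This relation translates the theorems below into Table \ref{tab:main}.

Under the norm $N_k$, both $\cP_k$ and $\cE_k$ are closed subsets of a Banach space. A property holds for a {\em generic} law in one of these classes if it holds on a countable intersection of dense open subsets. By Baire's theorem such a set is dense, and in particular nonempty.

\subsection{The JEL ratio}

The sample Gini correlation is
\[
\hat\gamma_1=\frac{\sum_{i<j}(X_i-X_j)\sgn(Y_i-Y_j)}{\sum_{i<j}|X_i-X_j|}.
\]
Define $\hat\gamma_2$ by exchanging $X$ and $Y$, and let $\hat\Delta=\hat\gamma_1-\hat\gamma_2$. Let $\theta$ stand for $\gamma_1$ or $\Delta$, and let $\hat\theta$ be its estimator. For a candidate value $\vartheta$, put
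\begin{equation}\label{pseudo}
T(\vartheta)=(\hat\theta-\vartheta)\binom n2^{-1}\sum_{i<j}|X_i-X_j|,\qquad
V_i(\vartheta)=nT(\vartheta)-(n-1)T^{(-i)}(\vartheta),
\end{equation}
where $T^{(-i)}$ is computed without the $i$th observation. Up to a constant factor, $T$ is the estimating function of \cite{SDZ}. The JEL statistic is
\[
\ell_\theta(\vartheta)=-2\log\max\Big\{\prod_{i=1}^n n\pi_i:\ \pi_i\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_iV_i(\vartheta)=0\Big\},
\]
with the value $+\infty$ if the constraints cannot be met. The JEL interval is $\{\vartheta:\ell_\theta(\vartheta)\le\chi^2_{1,1-\alpha}\}$. We say that {\em Wilks' theorem holds for $\theta$ at $P$} if $\ell_\theta(\theta)\dto\chi_1^2$.

\subsection{The threshold for Wilks' theorem}

\begin{theorem}\label{thg}
Consider model (\ref{model}).

(a) Let $P\in\cP_4$. Wilks' theorem holds for $\gamma_1$ at $P$ if and only if $n\e\to\infty$. If $n\e\to m<\infty$ and $n^2\e\to\infty$, then $\ell_{\gamma_1}(\gamma_1)\dto c\chi_1^2$, where
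\begin{equation}\label{c}
c=\frac{m\sigma^2+\tau^2/2}{m\sigma^2+\tau^2}\in[1/2,1)
\end{equation}
and $\sigma,\tau$ are the positive constants of Lemma \ref{kernel} with $d=2$.

(b) Let $2\le k<4$. Wilks' theorem holds for $\gamma_1$ at every $P\in\cP_k$ if and only if
\[
\liminf_{n\to\infty}n^{1/2-1/k}\e>0 .
\]
\end{theorem}

\begin{remark}
Two observations are discordant exactly when $|S_i-S_j|<\e|W_i-W_j|$, and only discordant pairs contribute to the numerator of $1-\hat\gamma_1$. This is why $\e$ acts as a bandwidth. The condition in (a) says that a typical observation has many discordant partners.
\end{remark}

\section{JEL test for equality under strong dependence}

The leading terms of the influence functions of $\hat\gamma_1$ and $\hat\gamma_2$ have order $\e^2$, and they cancel in the difference. This makes the thresholds for $\Delta$ more restrictive. We first explain which statistic is being studied.

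\begin{remark}\label{rem:plug}
In (\ref{pseudo}), $\hat\gamma_2$ is recomputed after each deletion. In the formulas of \cite{SDZ} (arXiv version), it is held at its full-sample value. The resulting statistic is $\ell_{\gamma_1}(\Delta+\hat\gamma_2)$. For a fixed law, the usual quadratic expansion shows that this equals $n(\hat\Delta-\Delta)^2/v_\gamma+o_p(1)$. Its limit is therefore $(v_\Delta/v_\gamma)\chi_1^2$, where $v_\gamma$ and $v_\Delta$ are the asymptotic variances of $\hat\gamma_1$ and $\hat\Delta$. For independent normal variables the ratio is $2-6/\pi\approx0.09$, so Theorem 3.1 of \cite{SDZ} does not hold for that version. This is the plug-in effect described by Hjort {\em et al.} (\cite{HMV09}), and recomputing $\hat\gamma_2$ removes it.
\end{remark}

\subsection{The threshold and the size of the test}

\begin{theorem}\label{thd}
Consider model (\ref{model}).

(a) Let $P\in\cP_6$. Wilks' theorem holds for $\Delta$ at $P$ if and only if $n\e^3\to\infty$. If $n\e^3\to m<\infty$ and $n^2\e\to\infty$, then $\ell_\Delta(\Delta)\dto c\chi^2_1$, with $c$ as in (\ref{c}) and $\sigma,\tau$ as in Lemma \ref{kernel} with $d=3$.

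(b) Let $2\le k<6$. Wilks' theorem holds for $\Delta$ at every $P\in\cP_k$ if and only if
\begin{equation}\label{condd}
\liminf_{n\to\infty}n^{1/2-1/k}\e^2>0 .
\end{equation}
The same is true with $\cE_k$ in place of $\cP_k$.
\end{theorem}

The scaled limit in (a) makes the test conservative. The failure in (b) can go in the opposite direction.

\begin{theorem}\label{thsize}
In model (\ref{model}), let $2\le k<6$ and $n\e^3\to\infty$, and suppose that (\ref{condd}) fails. Then for a generic $P\in\cE_k$, although $\Delta=0$ for all $n$,
\[
\limsup_{n\to\infty}P\{\ell_\Delta(0)>x\}=1\qquad\text{for every }x<\infty .
\]
\end{theorem}

For example, let $1-\gamma_1$ have order $n^{-1/3}$. The test has the correct asymptotic level at every law in $\cE_6$. For each $k<6$, its rejection probability has upper limit one at a generic law in $\cE_k$, whatever fixed critical value is used.

\subsection{Empirical performance}

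We compare Theorem \ref{thd}(a) with the normal simulations in Table 3 of \cite{SDZ}. This comparison is an illustration and is not used in the proofs. Let $\zeta$ be the second moment of the kernel $\kappa$ for $\Delta$ defined in the Appendix. With $\varphi=\arccos\rho$, Gaussian integration gives
\begin{align*}
v_\Delta&=\frac{2\pi}3+(2\pi+16\sqrt3)\rho^2-4\rho(3+\rho^2)\arcsin\frac\rho2-12\rho^2\sqrt{4-\rho^2}-\frac{8\rho^2+4}{\sqrt{4-\rho^2}},\\
\zeta&=(1-\rho)^3(\pi-\varphi-\sin\varphi)+(1+\rho)^3(\varphi-\sin\varphi).
\end{align*}
A finite sample version of (\ref{c}) is $c_n=(v_\Delta+b_n)/(v_\Delta+2b_n)$, where $b_n=(2\zeta-v_\Delta)/(n-1)$. Table \ref{tab:num} lists the coverage predicted by the law $c_n\chi_1^2$.

\begin{table}[ht]
\centering
\caption{Coverage of the JEL interval for $\Delta$ under normal distributions, $n=200$.}
\label{tab:num}
\smallskip
\begin{tabular}{cc|cc|cc}
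\hline\hline
&&\multicolumn{2}{c|}{$1-\alpha=0.90$}&\multicolumn{2}{c}{$1-\alpha=0.95$}\\
$\rho$&$c_n$&Predicted&Reported in \cite{SDZ}&Predicted&Reported in \cite{SDZ}\\ \hline
0.1&.904&.916&.905&.961&.952\\
0.5&.871&.922&.912&.964&.958\\
0.9&.643&.960&.962&.985&.987\\
\hline\hline
\end{tabular}
\end{table}

The prediction reproduces the over-coverage at $\rho=0.9$. It is about $0.01$ too high at the weaker correlations, and at $n=20$ it is too high by up to about $0.04$. At $\rho=0.9$, roughly 4500 observations are needed to bring $c_n$ up to $0.95$.

\section{A lower bound for all interval estimators}

We now ask whether another method could pass the thresholds for few moments. From here on, put
\[
d=2\ \text{ if }\theta=\gamma_1,\qquad d=3\ \text{ if }\theta=\Delta,\qquad H(t)=\min(t,t^d).
\]
The two thresholds for many moments then read $n\e^{2d-3}\to\infty$.

\begin{theorem}\label{thlb}
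In model (\ref{model}), let $2\le k<2d$ and $n\e^{2d-3}\to\infty$. Let $\eta_n\ge\e^d/\sqrt n$ satisfy
\begin{equation}\label{eta}
\liminf_{n\to\infty}\frac{n\eta_n}{H(\e n^{1/k})}=0 .
\end{equation}
Let $I_n$ be any closed intervals computed from the data, possibly with knowledge of $\e$, such that
\begin{equation}\label{rate}
\sup_{\vartheta\in I_n}|\vartheta-\theta|=O_p(\eta_n)\quad\text{under each compactly supported }P\in\cP_k .
\end{equation}
Then $\liminf_nP(\theta\in I_n)=0$ for a generic $P\in\cP_k$. The JEL interval satisfies (\ref{rate}) with $\eta_n=\e^d/\sqrt n$.
\end{theorem}

For the JEL rate $\eta_n=\e^d/\sqrt n$, the ratio in (\ref{eta}) equals
\begin{equation}\label{max}
\max\big(n^{1/2-1/k}\e^{d-1},\ n^{1/2-d/k}\big).
\end{equation}
The second entry tends to zero because $k<2d$. Hence (\ref{eta}) is exactly the failure of the condition in Theorem \ref{thg}(b) or \ref{thd}(b). In the range of Theorem \ref{thlb}, no recalibration that preserves the rate of the JEL interval can extend those theorems. The conclusion concerns one fixed law, so it rules out pointwise validity as well as uniform validity.

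\begin{remark}
Formula (\ref{max}) explains the jumps. An observation with $|W|=w$ can have influence of order $H(\e w)$, while the fluctuation of the rest of the sample has order $\sqrt n\e^d$. With $k$ moments, $w$ can be almost as large as $n^{1/k}$. If $k\ge2d$, the bound $H(\e w)\le\e^dw^d$ makes this observation harmless for every $\e$. If $k<2d$, only the bound $H(\e w)\le\e w$ is of use, and it requires $\e$ to be large.
\end{remark}

\section{Conclusion}

For smooth densities in model (\ref{model}), we have found how fast the dependence may increase before Wilks' theorem fails, for a Gini correlation and for the difference of the two Gini correlations. With many moments the first effect is over-coverage. With few moments the coverage can collapse, and it does so for all interval estimators of the same accuracy. Two questions are left open.
\begin{itemize}
\item Find the thresholds for the two-sample statistic of \cite{SDZ}, where the two populations may approach perfect dependence at different rates.
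\item Find the limit laws for particular heavy-tailed families, such as $t(\nu)$ with small $\nu$. Our conditions are sufficient for each member of $\cP_k$, but with few moments they are shown to be necessary only for the class as a whole.
\end{itemize}

\section{Appendix}

The two parameters are treated together. The letter $C$ denotes constants independent of $n$, and $\|\cdot\|$ is the norm of $L^2(P)$ or $L^2(P\otimes P)$. The symbol $\E'$ integrates the second argument of a kernel against $P$. For a symmetric kernel $\psi$, let $U(\psi)$ be its $U$-statistic, and let
\[
\bar\psi(z,z')=\psi(z,z')-\E'\psi(z,\cdot)-\E'\psi(z',\cdot)+\E\psi
\]
be its degenerate part. The density $f$ of $S$ is bounded by $N_k(p)$ and is continuously differentiable.

For $z=(s,w)$ and $z'=(s',w')$, write
\[
a=s-s',\quad b=w-w',\quad A=a+\e b,\quad B=a-\e b,\quad J=I(|a|<\e|b|).
\]
When $J=1$ we have $|A|=\e|b|+a\sgn b$ and $|B|=\e|b|-a\sgn b$. Put
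\[
D=\E|a|,\quad D_1=\E|A|,\quad D_2=\E|B|,\quad r_1=\frac{|A|}{D_1},\quad r_2=\frac{|B|}{D_2},\quad \kappa_i=r_i(1-\gamma_i-2J).
\]
Since $A\sgn B=|A|(1-2J)$ almost surely, $\E\kappa_i=0$ and $\hat\gamma_i-\gamma_i=U(\kappa_i)/U(r_i)$. Let $\kappa=\kappa_1$ if $d=2$ and $\kappa=\kappa_1-\kappa_2$ if $d=3$, and let $g=\E'\kappa$.

We divide (\ref{pseudo}) by $D_1$, which leaves $\ell_\theta$ unchanged, and write $T$ and $V_i$ for the values at the true $\theta$. Then
\begin{equation}\label{T}
T=U(r_1)(\hat\theta-\theta)=
\begin{cases}U(\kappa),&d=2,\\ U(\kappa)-U(\kappa_2)U(r_1-r_2)/U(r_2),&d=3.\end{cases}
\end{equation}
Finally, $\kappa=\lambda/D_1+\varrho$, where
\begin{equation}\label{split}
\begin{array}{lll}
\lambda=-2|A|J,&\varrho=(1-\gamma_1)r_1,&d=2,\\[3pt]
\lambda=-4a\sgn(b)J,\quad&\varrho=-2|B|J(D_1^{-1}-D_2^{-1})+(1-\gamma_1)(r_1-r_2)-\Delta r_2,\quad&d=3.
\end{array}
\end{equation}

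\begin{lemma}\label{kernel}
Let $P\in\cP_k$ with $k\ge2$, and let $\e\to0$.

(i) For small $\e$, uniformly over laws with $N_k(p)$ bounded,
\begin{gather*}
1-\gamma_i\le C\e^2,\qquad |\kappa_i|+|r_1-r_2|\le C\e(|a|+|b|),\\
|\varrho|\le C\e^2(|a|+|b|),\qquad \|\kappa\|^2\le C\e^{\min(k,3)}.
\end{gather*}

(ii) We have $(1-\gamma_i)/\e^2\to c_P>0$ for $i=1,2$, and $\liminf\e^{-d}\|g\|>0$.

(iii) Let $k\ge2d$. Then $\e^{-d}g$ converges in $L^2(P)$ to a function $g_0$ with $\sigma:=\|g_0\|>0$, and $\Delta=O(\e^3)$ if $d=3$. For $0<L\le\infty$,
\[
\e^{-3}\|D_1^{-1}\lambda I(|b|\le L)\|^2\to\tau_L^2:=\frac{32}{3D^2}\iiint_{|w-w'|\le L}|w-w'|^3p(s,w)p(s,w')\,ds\,dw\,dw',
\]
and $\tau:=\tau_\infty\in(0,\infty)$.
\end{lemma}
\textbf{Proof.} (i) The bound on $f$ keeps $D$ away from zero, and $|D_i-D|\le C\e$. Also $|A|J$ and $|B|J$ are at most $2\e|b|J$, and
\begin{equation}\label{local}
\E'(\e|b|J)\le2\e^2\int(w-w')^2\bar p(w')\,dw'\le C\e^2(1+w^2).
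\end{equation}
Since $1-\gamma_i=2\E(r_iJ)$, the first three bounds follow. For the last, $|\lambda|\le4\e|b|J$. By symmetry we may restrict to $|W'|\le|W|$ at the cost of a factor two. As $f$ is bounded,
\[
\E(b^2J)\le8\,\E\{W^2I(|a|<2\e|W|)\}\le C\,\E\{W^2\min(1,\e|W|)\}\le C\e^{\min(k,3)-2}.
\]

(ii) Put $\phi(s,w)=\int(w-w')^2p(s,w')\,dw'$. The substitution $a=\e x$ and dominated convergence show that $\e^{-2}\E'(|A|J)$ and $\e^{-2}\E'(|B|J)$ both tend to $2\phi$. By (\ref{local}), $(1-\gamma_i)/\e^2\to c_P=4\E\phi/D>0$. In particular $\Delta=o(\e^2)$.

For $d=2$ it follows that $\e^{-2}g\to(-4\phi+c_P\E'|a|)/D$. This is a quadratic in $w$ with leading coefficient $-4f(s)/D$.

For $d=3$,
\begin{equation}\label{odd}
(\E'\lambda)(s,w)=4\int\!\!\int_0^{\e(w-w')}x\{p(s+x,w')-p(s-x,w')\}\,dx\,dw' .
\end{equation}
The integrand is bounded by $2x^2\bar p(w')$, and it equals $2x^2\{\partial_sp(s,w')+o(1)\}$ as $x\to0$. Therefore
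\[
\e^{-3}\{(\E'\lambda)(s,w)-(\E'\lambda)(s,0)\}\to\frac83\int\{(w-w')^3+w'^3\}\partial_sp(s,w')\,dw'.
\]
A dominating function is $C|w|(|w|+|w'|)^2\bar p(w')$, so two moments suffice here. Next, $(|A|-|B|)/\e\to2b\sgn a$, with domination by $2|b|$. Hence $(D_1^{-1}-D_2^{-1})/\e$ converges, and $\E'(r_1-r_2)/\e$ converges to an affine function of $w$. After applying $\e^{-3}\E'$, the first two terms of $\varrho$ thus converge to polynomials in $w$ of degree at most two. The last term changes by $O(\e|\Delta w|)=o(\e^3)$ between $(s,0)$ and $(s,w)$. So $\e^{-3}\{g(s,w)-g(s,0)\}$ converges to a cubic in $w$ with leading coefficient $8f'(s)/(3D)$.

Since $f$ is a continuously differentiable density, there is a nondegenerate compact interval $K$ on which $f>0$ and $f'\ne0$. For $s\in K$ the limiting polynomial is nonconstant in both cases. Let $W$ and $\tilde W$ be conditionally independent copies given $S$. Their conditional law has no atoms, and
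\[
2\|g\|^2\ge\E\{g(S,W)-g(S,\tilde W)\}^2 .
\]
Fatou's lemma gives $\liminf\e^{-d}\|g\|>0$.

(iii) For $d=2$, the pointwise convergence above is dominated by $C(1+|s|+w^2)\in L^2(P)$. For $d=3$, (\ref{odd}) now shows that $\e^{-3}\E'\lambda$ itself converges and is bounded by $C(1+|w|^3)$. Taking expectations in $\kappa=\lambda/D_1+\varrho$, with $\E\kappa=0$ and $\E r_2=1$, shows that $\Delta/\e^3$ converges. Thus $\e^{-3}g$ converges pointwise and is dominated by $C(1+|s|+|w|^3)\in L^2(P)$.

For both values of $d$ we have $\int\lambda^2\,da=\frac{32}3\e^3|b|^3$. The last assertion follows from the substitution $a=\e x$ and dominated convergence. \done

For a statistic $R$, put $\delta_iR=R-R^{(-i)}$ and
\[
\jn R=|R|+\Big|\sum_i\delta_iR\Big|+\Big\{\sum_i(\delta_iR)^2\Big\}^{1/2}.
\]
The pseudo-values $e_i=R+(n-1)\delta_iR$ of $R$ satisfy $|\sum e_i|+(\sum e_i^2)^{1/2}\le2n\jn R$.

\begin{lemma}\label{jack}
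If $\E u=0$, then $\E\jn{n^{-1}\sum u(Z_i)}\le C\|u\|/\sqrt n$. For a symmetric kernel $\psi$, $\E\jn{U(\bar\psi)}\le C\|\psi\|/n$. Uniformly over laws with $N_2(p)$ bounded, $n\jn{T-U(\kappa)}=O_p(\e^2)$, and
\begin{equation}\label{lin}
V_i=2g(Z_i)+e_i,\qquad \Big|\sum e_i\Big|+\Big(\sum e_i^2\Big)^{1/2}=O_p(\|\kappa\|+\e^2).
\end{equation}
The pseudo-values $V_i^*$ of $U(r_1)$ are nonnegative.
\end{lemma}
\textbf{Proof.} The pseudo-values of a sample mean are its summands. Those of $U(\psi)$ are
\begin{equation}\label{pv}
\frac2{n-2}\sum_{j\ne i}\psi(Z_i,Z_j)-\frac n{n-2}U(\psi).
\end{equation}
In both cases the $\delta_i$ sum to zero, and the first two bounds follow by orthogonality. By the Hoeffding decomposition they give $\jn{U(\psi)-\E\psi}=O_p(\|\psi\|/\sqrt n)$.

The identity $\delta_i(RR')=R\,\delta_iR'+R'\delta_iR-\delta_iR\,\delta_iR'$ implies $\jn{RR'}\le2\jn R\,\jn{R'}$. By the geometric series, $\jn{1/R}\le2$ whenever $\jn{R-1}\le1/4$. Lemma \ref{kernel}(i) shows that $\jn{U(\kappa_2)}$ and $\jn{U(r_1-r_2)}$ are $O_p(\e/\sqrt n)$, and that $\jn{U(r_2)-1}=o_p(1)$. So (\ref{T}) gives $n\jn{T-U(\kappa)}=O_p(\e^2)$. Since $U(\kappa)=2n^{-1}\sum g(Z_i)+U(\bar\kappa)$, we obtain (\ref{lin}).

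The triangle inequality gives $\sum_{j<l}|X_j-X_l|\le(n-1)\sum_j|X_i-X_j|$ for every $i$. By (\ref{pv}), this says that $V_i^*\ge0$. \done

\begin{lemma}\label{el}
Let $\ell$ be the empirical likelihood statistic for mean zero computed from random numbers $v_1,\dots,v_n$.

(i) If $\sum v_i=O_p(1)$, $\sum v_i^2\pto v$ for a constant $v>0$, and $\max|v_i|\pto0$, then $\ell=(\sum v_i)^2/v+o_p(1)$.

(ii) If $\xi>0$ and $\xi\ge|\sum_{i\ne j}v_i|+(\sum_{i\ne j}v_i^2)^{1/2}$, then $\ell\ge2\log\{1+|v_j|/(2\xi)\}-3/2$.
\end{lemma}
\textbf{Proof.} By duality (\cite{Owen01}), $\ell=2\sup_x\sum\log(1+xv_i)$, where $x$ ranges over the values making all arguments positive. In (i), this concave function of $x$ equals $x\sum v_i-x^2v/2+o_p(1)$ uniformly on bounded sets, which gives the claim. In (ii), take $x=\sgn(v_j)/(2\xi)$ and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. \done

The next lemma is a small bandwidth limit theorem of the type found in \cite{Hall84}, \cite{CCJ14} and \cite{MO21}. We prove the version that we need.

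\begin{lemma}\label{clt}
Let $P\in\cP_{2d}$ and $n^2\e\to\infty$. Put $\omega=2(n\e^{2d}+\e^3)^{1/2}$, and suppose that $\beta_{1n}=2\sqrt n\e^d/\omega\to\beta_1$ and $\beta_{2n}=2\e^{3/2}/\omega\to\beta_2$. Then
\[
\frac{\sum V_i}\omega\dto N\Big(0,\beta_1^2\sigma^2+\frac{\beta_2^2\tau^2}2\Big),\qquad
\frac{\sum V_i^2}{\omega^2}\pto\beta_1^2\sigma^2+\beta_2^2\tau^2,\qquad\frac{\max|V_i|}\omega\pto0 .
\]
\end{lemma}
\textbf{Proof.} Take a bounded centered function $u$ and a finite $L$. Put
\[
\psi=\e^{-3/2}D_1^{-1}\lambda I(|b|\le L),\qquad
T^\circ=\beta_{1n}n^{-3/2}\sum u(Z_i)+\tfrac12\beta_{2n}U(\bar\psi).
\]
By Lemma \ref{jack}, $n\jn{T/\omega-T^\circ}$ is at most $o_p(1)$ plus a variable with mean at most
\[
C\big(\|\e^{-d}g-u\|+\|\e^{-3/2}\kappa-\psi\|\big).
\]
By Lemma \ref{kernel}, the upper limit of this bound can be made arbitrarily small by the choice of $u$ and $L$. It is therefore enough to prove the three statements for the pseudo-values $v_i$ of $T^\circ$, with $\|u\|$ and $\tau_L$ in place of $\sigma$ and $\tau$.

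We have $|\psi|\le C\e^{-1/2}I(|a|\le L\e)$, and $f$ is bounded. Hence $\|\bar\psi\|\to\tau_L$ and
\[
\sup_z\E'|\bar\psi|\le C\e^{1/2},\qquad\sup_z\E'\bar\psi^2\le C,\qquad\E\bar\psi^4\le C/\e .
\]
By Schur's test, the integral operator with kernel $\bar\psi$ has norm $O(\e^{1/2})$. So the centered function $\tilde u(z)=\E\{\bar\psi(z,Z)u(Z)\}$ and the degenerate kernel $\Gamma(z,z')=\E\{\bar\psi(z,Z)\bar\psi(z',Z)\}$ have norms $O(\e^{1/2})$. Also $0\le\Gamma(z,z)\le C$. Write $\bar\psi_{ij}=\bar\psi(Z_i,Z_j)$ and $\iota_n=\e+n^{-1}+(n^2\e)^{-1}$, which tends to zero.

The sum $\sum v_i$ is the sum over $j$ of the martingale differences
\[
\beta_{1n}n^{-1/2}u(Z_j)+\beta_{2n}(n-1)^{-1}\sum_{i<j}\bar\psi_{ij}.
\]
Conditioning on $Z_j$ shows that their fourth moments sum to $O(\iota_n)$. Their conditional variances sum to
\[
\beta_{1n}^2\|u\|^2+\frac{2\beta_{1n}\beta_{2n}}{\sqrt n(n-1)}\sum_i(n-i)\tilde u(Z_i)+\frac{\beta_{2n}^2}{(n-1)^2}\sum_{i,l}\{n-\max(i,l)\}\Gamma(Z_i,Z_l).
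\]
This has mean tending to $\beta_1^2\|u\|^2+\beta_2^2\tau_L^2/2$ and variance $O(\iota_n)$. The martingale central limit theorem (\cite{HH80}, Corollary 3.1) gives the first statement.

Put $y_i=(n-2)^{-1}\sum_{j\ne i}\bar\psi_{ij}$. By (\ref{pv}), $v_i$ equals $\beta_{1n}n^{-1/2}u(Z_i)+\beta_{2n}y_i$ plus a term of order $O_p(1/n)$ that is common to all $i$. Since $\sum\E y_i^4=O(\iota_n)$, the third statement follows.

For the second statement, the cross term $n^{-1/2}\sum u(Z_i)y_i$ has second moment $O(\|\tilde u\|^2+1/n)$. Moreover,
\[
(n-2)^2\sum_iy_i^2=\sum_{i\ne j}\bar\psi_{ij}^2+\sum_{i,j,l\ \rm distinct}\bar\psi_{ij}\bar\psi_{il}.
\]
The first sum, divided by $n^2$, has mean tending to $\tau_L^2$ and variance $O(\iota_n)$. In the square of the second sum, a term has mean zero unless every index occurs at least twice. Such terms with four distinct indices have mean $\|\Gamma\|^2$. Those with three have mean at most $\E\bar\psi_{12}^2\bar\psi_{13}^2\le C$ in absolute value. The second sum is therefore $o_p(n^2)$, and $\sum y_i^2\pto\tau_L^2$. \done

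\noindent\textbf{Proof of Theorems \ref{thg}(a) and \ref{thd}(a).}
Suppose that $n^2\e\to\infty$ and $n\e^{2d-3}\to m\in[0,\infty]$. Then $\beta_1^2/\beta_2^2=m$. Lemmas \ref{clt} and \ref{el}(i) give the limit $c\chi_1^2$, with $c$ as in (\ref{c}) if $m<\infty$ and $c=1$ if $m=\infty$. Since $n\e^{2d-3}\to\infty$ implies $n^2\e\to\infty$, this proves sufficiency and the scaled limit.

For necessity, it remains to exclude a subsequence on which $n^2\e$ is bounded. Let $J_{ij}=J(Z_i,Z_j)$. Silverman and Brown (\cite{SB78}) proved that, for symmetric indicator kernels, $\sum_{i<j}J_{ij}$ has a Poisson limit if $\binom n2\E J_{12}$ has a finite limit and $n^3\E J_{12}J_{13}\to0$. Here $\E'J\le C\e(1+|w|)$, so both conditions hold on a further subsequence. Thus the probability of having no discordant pair stays away from zero.

On that event $\hat\gamma_1=\hat\gamma_2=1$ in the full sample and in every jackknife sample. Hence $V_i=(\hat\theta-\theta)V_i^*$ with all $V_i^*\ge0$, and $\ell_\theta(\theta)\in\{0,\infty\}$. This excludes a $\chi_1^2$ limit. \done

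\noindent\textbf{Proof of sufficiency in Theorems \ref{thg}(b) and \ref{thd}(b).}
Put $x_n=\sqrt n\e^{d-1}$. The hypothesis says that $nx_n^{-k}$ is bounded, so $x_n\to\infty$. By Lemma \ref{kernel}(i), $|g|\le C\e M$, where $M=1+|S|+|W|$. For each $\delta>0$,
\[
\e^{-2d}\,\E\{g^2I(|g|>\delta\sqrt n\e^d)\}\le C_\delta\,nx_n^{-k}\,\E\{M^kI(CM>\delta x_n)\}\to0 .
\]
Together with Lemma \ref{kernel}(ii), this is Lindeberg's condition for the variables $g(Z_i)/(\sqrt n\|g\|)$. So their sum is asymptotically standard normal, their sum of squares tends to one in probability, and their largest absolute value tends to zero in probability. The error in (\ref{lin}) is $O_p(\e)=o_p(\sqrt n\|g\|)$. Lemma \ref{el}(i) completes the proof. \done

We turn to the counterexamples. Compactly supported laws are dense in $\cP_k$ and in $\cE_k$. To see this, multiply $p$ by $h(s/L)I(|w|\le L)$ for a smooth cutoff function $h$, renormalize, and let $L\to\infty$.

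Assume (\ref{eta}), and define $t_0$ by $H(t_0)=n\eta_n$. We have
\begin{equation}\label{H}
LH(t)\le H(Lt)\le L^dH(t)\qquad(L\ge1).
\end{equation}
So there is a subsequence on which $t_0=o(\e n^{1/k})$ and either $t_0\to0$ (Case I) or $\inf t_0>0$ (Case II). The constructions below are made along this subsequence. If $t=L_nt_0$ and $L_n\to\infty$ slowly enough, then
\begin{equation}\label{adm}
\frac{H(t)}{n\eta_n}\to\infty,\qquad (t/\e)^k=o(n),\qquad t\to0\text{ in Case I},\qquad t\to\infty\text{ in Case II}.
\end{equation}
Also $t/\e\to\infty$, because $t^d\ge H(t)\ge\sqrt n\e^d$.

Fix a compactly supported $P\in\cP_k$, and let $K$ be the interval in the proof of Lemma \ref{kernel}. Define a law $Q_t$ with independent coordinates as follows. The coordinate $W$ is uniform on $[t/\e,t/\e+1]$. The coordinate $S$ has a fixed smooth density supported in $K$, translated by $t/2$ in Case II. Then
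\begin{equation}\label{small}
N_k(Q_t)\le C(t/\e)^k=o(n).
\end{equation}

\begin{lemma}\label{out}
Assume (\ref{adm}), and let $n$ be large. Uniformly on the support of $Q_t$, the ratio $\E'\lambda/H(t)$ has a constant sign and is bounded away from zero and infinity in absolute value. The same holds for $g/H(t)$.
\end{lemma}
\textbf{Proof.} Since $P$ has compact support, $\e b=t\{1+o(1)\}$ uniformly.

In Case I, use (\ref{split}), (\ref{odd}), the uniform continuity of $p(\cdot,w')$ and $\partial_sp(\cdot,w')$, and dominated convergence. Uniformly for $s\in K$, they give
\[
\E'\lambda=-4t^2\{f(s)+o(1)\}\quad(d=2),\qquad \E'\lambda=\tfrac83t^3\{f'(s)+o(1)\}\quad(d=3).
\]
For $d=2$ we have $\E'|\varrho|=O(\e^2)$. For $d=3$, (\ref{local}) and Lemma \ref{kernel} give $\E'|\varrho|\le C\e^3(1+w^2)=O(\e t^2)$. Both are $o(t^d)$.

In Case II we have $a=t/2+O(1)$, so $J=1$. Then $\lambda\sim-3t$ if $d=2$ and $\lambda\sim-2t$ if $d=3$, while $|\varrho|\le C\e^2(|a|+|b|)=O(\e t)$. \done

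\noindent\textbf{Proof of Theorem \ref{thlb}.}
With $P$ and $t$ as above, put
\[
P_n=(1-q)P+qQ_t,\qquad q=n^{-1}\{n\eta_n/H(t)\}^{1/2}.
\]
Then $nq\to0$ and $qH(t)/\eta_n\to\infty$. By (\ref{small}), $P_n\to P$ in $\cP_k$.

Keep the kernels defined by $P$, and write $P_n^2\psi=\iint\psi\,dP_n\,dP_n$. Identity (\ref{T}) remains true with $P_n^2$ in place of $U$ and $\theta(P_n)$ in place of $\hat\theta$. Under $Q_t\otimes Q_t$, the differences $a$ and $b$ are bounded, and $J=1$ has probability $O(\e)$. Therefore
\begin{gather*}
P_n^2\kappa=2q(1-q)\int g\,dQ_t+O(q^2\e^2),\\
P_n^2r_i=1+O\{q(1+t)\},\qquad P_n^2\kappa_2=O\{q(1+t)\}.
\end{gather*}
We have $q(1+t)\to0$, $H(t)\ge\sqrt n\e^d$ and $n\e^{2d-3}\to\infty$. Hence $q\e^2=o\{H(t)\}$, and for $d=3$ also $q(1+t)^2=o\{H(t)\}$. Lemma \ref{out} now gives
\[
|\theta(P_n)-\theta(P)|\ge qH(t)/C\gg\eta_n .
\]
By (\ref{rate}), $I_n$ contains $\theta(P_n)$ with probability tending to zero under $P$. The laws of the sample under $P$ and $P_n$ differ by at most $nq$ in total variation. So the coverage probability at $P_n$ tends to zero.

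For fixed $n$, coverage is an upper semicontinuous function on $\cP_k$. Indeed, convergence in $N_k$ implies convergence in total variation and convergence of $\theta$, and $I_n$ is closed. The set
\[
G_j=\bigcup_{n\ge j}\big\{P\in\cP_k:\ P(\theta(P)\in I_n)<1/j\big\}
\]
is therefore open. We have shown that its closure contains every compactly supported law, so it is dense. On $\bigcap_jG_j$ the coverage has lower limit zero.

It remains to verify (\ref{rate}) for JEL, along the full sequence. We have $V_i(\vartheta)=V_i-(\vartheta-\theta)V_i^*$ with $V_i^*\ge0$. So the JEL set is the image of a compact convex set of positive weights under the continuous map
\[
\pi\mapsto\theta+\sum\pi_iV_i\Big/\sum\pi_iV_i^* .
\]
It is thus a compact interval, and it contains $\theta+\sum V_i/\sum V_i^*$. By Lemma \ref{jack}, $\sum V_i^*/n\pto1$ and $\sum V_i^{*2}=O_p(n)$. Put $s_n=2\sigma\e^d/\sqrt n$ and $\xi_n=\sum V_i/(ns_n)$. Lemmas \ref{clt} and \ref{el}(i) give $\xi_n\dto N(0,1)$ and
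\[
\ell_\theta(\theta\pm Ms_n)=(\xi_n\mp M)^2+o_p(1)
\]
for fixed $M$. The interval contains the point $\theta+s_n\{\xi_n+o_p(1)\}$. It therefore lies between $\theta-Ms_n$ and $\theta+Ms_n$ with a probability whose lower limit tends to one as $M\to\infty$. \done

\noindent\textbf{Proof of Theorem \ref{thsize}.}
Take $d=3$ and $\eta_n=\e^3/\sqrt n$, so that (\ref{eta}) holds by (\ref{max}). Fix a compactly supported $P\in\cE_k$ and an integer $N$. Let $t_l=L_n^lt_0$ for $l=1,\dots,N$. Choose $L_n\to\infty$ so slowly that every $t_l$ satisfies (\ref{adm}) and $L_n^{3N}=o(\sqrt n)$. By (\ref{H}),
\begin{equation}\label{scales}
H(t_0)=\sqrt n\e^3,\qquad H(t_l)/H(t_{l-1})\to\infty,\qquad H(t_N)=o(n\e^3).
\end{equation}
Let $\tilde Q_l$ be the average of $Q_{t_l}$ and its reflection under $w\mapsto-w$. With $\mu=N^{-1/2}$, put
\[
P_n=\Big(1-\frac{N\mu}n\Big)P+\frac\mu n\sum_{l=1}^N\tilde Q_l .
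\]
By (\ref{small}), $P_n\to P$ in $\cE_k$.

Let $\kappa^{(n)}$ and $g^{(n)}$ be the kernel $\kappa$ and its projection for the law $P_n$. By exchangeability, $g^{(n)}$ is odd in $w$, and
\[
D_1\kappa^{(n)}=\lambda+(1-\gamma_1)(|A|-|B|),
\]
where $D_1$ and $\gamma_1$ now refer to $P_n$. Let $z$ lie in the support of $P_n$. The bound $|\lambda|\le4\e|b|$ and formula (\ref{odd}) give $|\int\lambda(z,\cdot)\,d\tilde Q_l|\le CH(t_N)$. Hence, by (\ref{scales}) and Lemma \ref{kernel}(i),
\[
D_1g^{(n)}(z)=\Big(1-\frac{N\mu}n\Big)\int\lambda(z,\cdot)\,dP+O\{\e^3(1+|w|)\}.
\]
It follows that $|g^{(n)}|\le C\e^3$ on the support of $P$. By Lemma \ref{out}, $|g^{(n)}|$ has exact order $H(t_l)$ on the support of $\tilde Q_l$.

The error in (\ref{lin}) under $P_n$ is $o_p\{H(t_0)\}$. In Case I, (\ref{scales}) gives $(t_N/\e)^3=o(n)$, so $N_3(P_n)$ is bounded and $\|\kappa^{(n)}\|\le C\e^{3/2}=o(\sqrt n\e^3)$. In Case II, $\|\kappa^{(n)}\|\le C\e\to0$, while $H(t_0)$ is bounded away from zero.

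Label each observation by the component of $P_n$ that produced it. Given the labels, the values of $g^{(n)}$ at the observations from $P$ are independent, centered and bounded by $C\e^3$. Their sum and their Euclidean norm are thus $O_p\{H(t_0)\}$.

The numbers of observations from $\tilde Q_1,\dots,\tilde Q_N$ converge in law to independent Poisson variables with mean $\mu$. Consider the event that some $\tilde Q_l$ occurs, and that the largest such $l$ occurs exactly once, say at observation $j$. Its probability tends to
\[
\pi_N=(1-e^{-N\mu})\frac{\mu e^{-\mu}}{1-e^{-\mu}},
\]
and $\pi_N\to1$ as $N\to\infty$. On this event, (\ref{lin}) and (\ref{scales}) give
\[
|V_j|\ge H(t_l)\{1/C-o_p(1)\},\qquad\Big|\sum_{i\ne j}V_i\Big|+\Big(\sum_{i\ne j}V_i^2\Big)^{1/2}=O_p\{H(t_{l-1})\}.
\]
By Lemma \ref{el}(ii), $\liminf P_n\{\ell_\Delta(0)>x\}\ge\pi_N$ along the subsequence, for every $x$.

For fixed $n$, rejection probabilities are continuous in total variation. The sets
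\[
\bigcup_{n\ge i}\big\{P\in\cE_k:\ P(\ell_\Delta(0)>i)>1-1/i\big\},\qquad i\ge3,
\]
are therefore open. They are dense because $P$ and $N$ were arbitrary. Every law in their intersection has the stated property. \done

\noindent\textbf{Proof of necessity in Theorems \ref{thg}(b) and \ref{thd}(b).}
Suppose that $\liminf n^{1/2-1/k}\e^{d-1}=0$. If $n\e^{2d-3}$ does not tend to infinity, part (a) shows that Wilks' theorem fails at the standard normal law, which lies in $\cE_k$. Otherwise, by (\ref{max}), Theorem \ref{thlb} applies to the JEL interval, and Wilks' theorem fails at a generic law in $\cP_k$. For $\Delta$, Theorem \ref{thsize} also gives failure at a generic law in $\cE_k$. \done

\begin{thebibliography}{99}

\bibitem{BS56} Bahadur, R.R. and Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. {\em Ann. Math. Statist.} {\bf 27}, 1115--1122.

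\bibitem{CCJ14} Cattaneo, M.D., Crump, R.K. and Jansson, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. {\em Econometric Theory} {\bf 30}, 176--200.

\bibitem{CFJM} Cattaneo, M.D., Farrell, M.H., Jansson, M. and Masini, R.P. (2024). Higher-order refinements of small bandwidth asymptotics for density-weighted average derivative estimators. arXiv:2301.00277.

\bibitem{ES81} Efron, B. and Stein, C. (1981). The jackknife estimate of variance. {\em Ann. Statist.} {\bf 9}, 586--596.

\bibitem{Fr65} Freedman, D.A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. {\em Ann. Math. Statist.} {\bf 36}, 454--456.

\bibitem{Hall84} Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. {\em J. Multivariate Anal.} {\bf 14}, 1--16.

\bibitem{HH80} Hall, P. and Heyde, C.C. (1980). {\em Martingale Limit Theory and Its Application}. Academic Press, New York.

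\bibitem{HMV09} Hjort, N.L., McKeague, I.W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. {\em Ann. Statist.} {\bf 37}, 1079--1111.

\bibitem{JYZ09} Jing, B., Yuan, J. and Zhou, W. (2009). Jackknife empirical likelihood. {\em J. Amer. Statist. Assoc.} {\bf 104}, 1224--1232.

\bibitem{LXZ16} Li, Z., Xu, J. and Zhou, W. (2016). On nonsmooth estimating functions via jackknife empirical likelihood. {\em Scand. J. Stat.} {\bf 43}, 49--69.

\bibitem{MO21} Matsushita, Y. and Otsu, T. (2021). Jackknife empirical likelihood: small bandwidth, sparse network and high-dimensional asymptotics. {\em Biometrika} {\bf 108}, 661--674.

\bibitem{Owen01} Owen, A.B. (2001). {\em Empirical Likelihood}. Chapman and Hall/CRC, Boca Raton.

\bibitem{Peng04} Peng, L. (2004). Empirical-likelihood-based confidence interval for the mean with a heavy-tailed distribution. {\em Ann. Statist.} {\bf 32}, 1192--1214.

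\bibitem{SDZ} Sang, Y., Dang, X. and Zhao, Y. (2018). Jackknife empirical likelihood methods for Gini correlations and their equality testing. arXiv:1806.00792.

\bibitem{SY87} Schechtman, E. and Yitzhaki, S. (1987). A measure of association based on Gini's mean difference. {\em Comm. Statist. Theory Methods} {\bf 16}, 207--231.

\bibitem{SYA07} Schechtman, E., Yitzhaki, S. and Artsev, Y. (2007). The similarity between mean-variance and mean-Gini: testing for equality of Gini correlations. {\em Advances in Investment Analysis and Portfolio Management} {\bf 3}, 103--128.

\bibitem{SB78} Silverman, B. and Brown, T. (1978). Short distances, flat triangles and Poisson limits. {\em J. Appl. Probab.} {\bf 15}, 815--825.

\bibitem{VSD20} Vanderford, C., Sang, Y. and Dang, X. (2020). Two symmetric and computationally efficient Gini correlations. {\em Depend. Model.} {\bf 8}, 373--395.

\bibitem{Xu10} Xu, W., Hung, Y.S., Niranjan, M. and Shen, M. (2010). Asymptotic mean and variance of Gini correlation for bivariate normal samples. {\em IEEE Trans. Signal Process.} {\bf 58}, 522--534.

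\end{thebibliography}

\end{document}
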